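# Uniformly Exact Penalty Functions for Optimization Problems with General Orthogonality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Liu, Xiao and Tang introduced a constraint dissolving function (GOCDF) for minimizing $f$ subject to $X^\top\phi(X)=I_p$. Their exactness theorem holds in a small ball around a feasible point, with a penalty threshold depending on that point. We prove uniform and global versions on the noncompact symplectic Stiefel, indefinite Stiefel and hyperbolic manifolds. Suppose that $\nabla^2f\preceq LI$ and that an explicit dimension condition holds, and let $\kappa$ be an explicit constant of $\phi$. For $\beta>3L/(4\kappa)$, GOCDF and the constrained problem have the same local minimizers throughout the unbounded region $\|3I_p-X^\top\phi(X)\|_2<8\kappa\beta/(3L)$. A third-order modification of GOCDF has the same second-order stationary points, local minimizers and global minimizers as the constrained problem on the whole space. No gradient bound or compactness is needed. The constants $3/4$ and $8/3$ are optimal, and we determine the dimensions in which a uniform threshold exists. We also enlarge the original region of exactness in all dimensions.

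## 1. Introduction

We study the problem
$$\min_{X\in\mathcal F}\ f(X)\quad\text{s.t.}\quad X^\top\phi(X)=I_p, \tag{GOOCP}$$
where $\mathcal F\subseteq\mathbb R^{n\times p}$ is a subspace, $\phi:\mathcal F\to\mathcal F$ is linear, and $f\in C^2(\mathcal F)$. The feasible set $\mathcal M$ is assumed nonempty. The following hypothesis from [1] is always in force.

**Assumption 1.1.** Let $\mathcal G=\operatorname{span}\{X_1^\top X_2:X_1,X_2\in\mathcal F\}$.

1. $\mathcal F\mathcal G\subseteq\mathcal F$.
2. $\phi$ is injective and self-adjoint.
3. Some linear map $\psi:\mathcal G\to\mathcal G$ satisfies $\phi(XT)=\phi(X)\psi(T)$ and $\psi(\phi(X)^\top X)=X^\top\phi(X)$ for all $X\in\mathcal F$, $T\in\mathcal G$.

Put $Q(X)=\phi(X)^\top X$ and $C(X)=Q(X)-I$, the transpose of the residual used in [1]. The penalty function of [1] is
$$h(X)=f(\mathcal A(X))+\frac\beta2\|C(X)\|^2,\qquad \mathcal A(X)=X\Big(I-\frac12C(X)\Big). \tag{GOCDF}$$

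Our main examples are the noncompact manifolds in Table 1, for which $\mathcal F=\mathbb R^{n\times p}$. Here $J_n$ is the standard $n\times n$ symplectic matrix. The matrix $A$ is symmetric and invertible, with $n_+$ positive and $n_-$ negative eigenvalues, and $\lambda_j$ denotes the $j$th largest eigenvalue. The matrix $J$ is symmetric with $J^2=I$.

| Manifold | Constraint | $\phi(X)$ | Dimension condition | $\kappa$ |
|---|---|---|---|---|
| Symplectic Stiefel ($n,p$ even) | $X^\top J_nX=J_p$ | $-J_nXJ_p$ | $n\ge 2p-2$ | $1$ |
| Indefinite Stiefel | $X^\top AX=J$ | $AXJ$ | $n_+,n_->p$ | $\min\{\lambda_{p+1}(A),\lambda_{p+1}(-A)\}$ |
| Hyperbolic ($A^2=I$) | $X^\top AX=I$ | $AX$ | $n_+,n_->p$ | $1$ |

*Table 1: Noncompact manifolds covered by the uniform results.*

### 1.1. Related Works

Theorems 3.3 and 3.4 of [1] state that GOCDF and GOOCP have the same first- and second-order stationary points in a ball $\Omega_X$ around $X\in\mathcal M$, provided $\beta>\tilde\beta_X$. The threshold involves $\|X\|$, a local bound on $\nabla f$, and the conditioning of the constraint Jacobian. Hence these theorems supply no single $\beta$ for a noncompact manifold. The general theory of Xiao, Liu and Toh [2] is local in the same sense. For $\phi(X)=AX$ with $A\succeq0$, Jiang, Liu and Xiao [4] obtain second-order exactness in the unit ball around a feasible point, again with a point-dependent threshold. Goyens, Eftekhari and Boumal [7] analyze Fletcher's penalty in a neighborhood of the feasible set.

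Global results are known in special cases. Xiao and Liu [3] treat the compact Stiefel manifold under global Lipschitz assumptions. Wang, Xiao and Liu [5] treat a quadratic penalty for the symplectic eigenvalue problem.

The closest work in technique is that of Xie, Zhu and Tang [6] on the nearest symplectic matrix. They show that strong duality holds for all targets exactly when $n\ge2p-2$ in our notation, and they bound the multiplier at feasible second-order points of that problem. The symplectic direction in Proposition 2.1 is theirs. We apply such directions at infeasible points of a penalty function, for general objectives.

Three other ideas are borrowed. Bounding a multiplier through rank-one directions is familiar from low-rank semidefinite programming [8]. The test direction in Theorem 3.1 modifies one in [3,4], and the splitting in Proposition 3.1 extends one used there. The involution in Section 2.2 abstracts the adjoint with respect to a bilinear form; see [9].

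### 1.2. Contributions

Suppose that $\nabla^2f\preceq LI$, that $\mathcal M$ is as in Table 1, and that $\beta>3L/(4\kappa)$.

We prove that GOCDF is exact for local minimizers on an explicit region containing all of $\mathcal M$ (Theorem 4.1). If $f$ is also convex and bounded below, an explicit larger $\beta$ extends this to the whole space (Corollary 4.1). Without convexity, the function
$$\hat h(X)=f\Big(X-\frac12XC\big(I+\tfrac19C^\top C\big)^{-1}\Big)+\frac\beta2\big(\|C\|^2+\|C\|^3\big),\qquad C=C(X), \tag{1}$$
is exact on the whole space, including for second-order stationary points (Theorem 4.2). We also show that the constants are sharp and characterize the dimensions admitting a uniform threshold (Proposition 5.1 and Theorem 5.1).

With no dimension condition or Hessian bound, Theorem 3.1 contains the exactness theorems of [1]. For all the examples of [1], Theorem 3.2 extends the second-order equivalence to arbitrary bounded sets.

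### 1.3. Organization

Section 2 collects the algebraic tools. Section 3 gives the results valid in all dimensions, and Section 4 proves uniform and global exactness. Section 5 establishes sharpness, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Notations and terminologies

The Frobenius, spectral and nuclear norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$. We write $|S|=(S^\top S)^{1/2}$ and use freely that $\|ST\|_*\le\|S\|\|T\|$ and $\|ST\|_*\le\|S\|_*\|T\|_2$. Gradients are taken within $\mathcal F$.

FOSP and SOSP abbreviate first- and second-order stationary point. For a penalty function, an SOSP has zero gradient and positive semidefinite Hessian. Local minimizers of penalty functions are always understood relative to $\mathcal F$.

### 2.2. Algebraic structure of the constraint

Define
$$b(X,Z)=\phi(X)^\top Z,\qquad T^\sharp=\psi(T)^\top,\qquad \mathcal S=\{S\in\mathcal G:S^\sharp=S\}.$$
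The space $\mathcal G$ is closed under products and transposition, and it contains $I$ because $\mathcal M\neq\emptyset$. It therefore contains the Moore–Penrose inverse of each of its elements.

**Lemma 2.1.** *For $S,T\in\mathcal G$ and $X,Z\in\mathcal F$, we have $I^\sharp=I$, $(ST)^\sharp=T^\sharp S^\sharp$, $T^{\sharp\sharp}=T$, $\operatorname{tr}T^\sharp=\operatorname{tr}T$, and*
$$b(XS,ZT)=S^\sharp b(X,Z)T,\qquad b(X,Z)^\sharp=b(Z,X).$$
*The bilinear form $\operatorname{tr}(ST)$ is nondegenerate on $\mathcal S$.*

*Proof.* The first displayed identity is immediate. Fix $X_0\in\mathcal M$. Since $\phi(X_0)$ has full column rank, $\psi$ is multiplicative and fixes $I$.

The expression $\operatorname{tr}(S^\sharp T)=\langle\phi(X_0S),X_0T\rangle$ is symmetric in $S,T$. This gives $\operatorname{tr}T^\sharp=\operatorname{tr}T$ and
$$\operatorname{tr}(b(X,Z)^\sharp T)=\operatorname{tr}b(XT,Z)=\langle\phi(Z),XT\rangle=\operatorname{tr}(b(Z,X)T).$$
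Hence $b(X,Z)^\sharp=b(Z,X)$. Applying this twice to $T=b(X_0,X_0T)$ gives $T^{\sharp\sharp}=T$.

Finally, $S\in\mathcal S$ pairs with $S^\top+(S^\top)^\sharp\in\mathcal S$ to give $2\|S\|^2$. ∎

Thus $Q$ takes values in $\mathcal S$, which is closed under powers and inverses. Moreover, $\mathrm DQ(X)[Z]=b(X,Z)+b(Z,X)$, and for $\Lambda\in\mathcal S$,
$$\tfrac12\operatorname{tr}\big(\Lambda\,\mathrm DQ(X)[Z]\big)=\operatorname{tr}(\Lambda b(X,Z))=\langle\phi(X\Lambda),Z\rangle. \tag{2}$$

Where indicated, we also assume
$$\psi(T^\top)=\psi(T)^\top\qquad(T\in\mathcal G). \tag{3}$$
This holds for all six families in [1, Table 1], since there $\psi$ is conjugation by an orthogonal matrix. Under (3), $\psi^2=\mathrm{id}$ and $\mathcal S$ is closed under transposition.

### 2.3. Constants

Section 4 uses two constants, neither of which depends on a point.

**Assumption 2.1.** There are $L,\kappa>0$ with the following properties.

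1. $\nabla^2f(Y)\preceq LI$ for all $Y\in\mathcal F$.
2. Every $S\in\mathcal S$ is a sum of at most $p$ matrices $R_i\in\mathcal S$ with $|S|=\sum_i|R_i|$, such that for each $i$ and each $Y\in\mathcal F$, some $Z\in\mathcal F$ satisfies
$$\mathrm DQ(Y)[Z]=0,\qquad Q(Z)=R_i,\qquad \kappa Z^\top Z\preceq|R_i|. \tag{4}$$

We set $\ell=L/\kappa$.

**Proposition 2.1.** *Assumption 2.1(2) holds for the manifolds, dimensions and constants in Table 1.*

*Proof.* In the indefinite and hyperbolic cases, $Q(X)=JX^\top AX$, and $S\in\mathcal S$ means that $JS$ is symmetric. Write $JS=\sum m_iw_iw_i^\top$ with orthonormal $w_i$ and $m_i\ne0$, and put $R_i=m_iJw_iw_i^\top$.

On some subspace of dimension $p+1$ we have $\operatorname{sign}(m_i)z^\top Az\ge\kappa\|z\|^2$. This subspace contains a nonzero solution of $Y^\top Az=0$. Scale it so that $z^\top Az=m_i$. Then $Z=zw_i^\top$ satisfies (4).

In the symplectic case, $Q(X)=J_p^\top X^\top J_nX$, and $S\in\mathcal S$ means that $J_pS$ is skew-symmetric. Write $J_pS=\sum m_i(u_iv_i^\top-v_iu_i^\top)$ with $m_i>0$ and orthonormal vectors $u_i,v_i$, and let $J_pR_i$ be the $i$th term. Following [6, Theorem 3.3], take $Z=zu_i^\top+J_n^\top zv_i^\top$. Then
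$$Z^\top J_nZ=\|z\|^2(u_iv_i^\top-v_iu_i^\top),\qquad Z^\top Z=\|z\|^2(u_iu_i^\top+v_iv_i^\top).$$
The block of the skew-symmetric matrix $Y^\top J_nZ+Z^\top J_nY$ on $\{u_i,v_i\}^\perp$ vanishes. So $\mathrm DQ(Y)[Z]=0$ consists of at most $2p-3<n$ homogeneous linear equations in $z$. A solution with $\|z\|^2=m_i$ gives (4). ∎

The next lemma changes $Q$ by any prescribed amount, at a cost independent of $\nabla f$.

**Lemma 2.2.** *Under Assumption 2.1, for every $Y\in\mathcal F$ and $S\in\mathcal S$ there is $Y'\in\mathcal F$ with*
$$Q(Y')=Q(Y)+S,\qquad f(Y')\le f(Y)+\frac\ell2\|S\|_*,\qquad (Y'-Y)^\top(Y'-Y)\preceq\frac p\kappa|S|.$$

*Proof.* Start from $Y_0=Y$. Choose $Z_i$ satisfying (4) at $Y_{i-1}$, with its sign chosen so that $\langle\nabla f(Y_{i-1}),Z_i\rangle\le0$. Put $Y_i=Y_{i-1}+Z_i$.

This step adds $R_i$ to $Q$ and at most $\frac L2\|Z_i\|^2\le\frac\ell2\|R_i\|_*$ to $f$. Let $Y'$ be the last point. The third assertion follows from $(\sum Z_i)^\top(\sum Z_i)\preceq p\sum Z_i^\top Z_i$. ∎

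### 2.4. Optimality conditions

For $X\in\mathcal M$ and $S\in\mathcal S$, we have $\mathrm DQ(X)[XS/2]=S$. Hence $\mathcal M$ is a submanifold with $T_X\mathcal M=\ker\mathrm DQ(X)$. By (2), the Riemannian optimality conditions take the following form.

**Definition 1.** A point $X\in\mathcal M$ is an FOSP of GOOCP if $\nabla f(X)=\phi(X\Lambda)$ for some $\Lambda\in\mathcal S$. In that case $\Lambda=\nabla f(X)^\top X$. It is an SOSP if, in addition,
$$H_X[Z]:=\mathrm D^2f(X)[Z,Z]-\operatorname{tr}(\Lambda Q(Z))\ge0\qquad(Z\in T_X\mathcal M). \tag{5}$$

## 3. Exactness in arbitrary dimensions

To handle $h$ and $\hat h$ together, consider
$$\tilde h(X)=f\big(XB(C)\big)+\rho(C),\qquad C=C(X), \tag{6}$$
where $B:\mathcal S\to\mathcal S$ and $\rho:\mathcal S\to\mathbb R$ are $C^2$ and, near $C=0$,
$$B(C)=I-\tfrac12C+O(\|C\|^3),\qquad \rho(C)=\tfrac\beta2\|C\|^2+O(\|C\|^3).$$
The residual of $XB(C)$ is
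$$P(C):=B(C)(I+C)B(C)-I=-\tfrac34C^2+O(\|C\|^3). \tag{7}$$
For GOCDF, $B=\frac12(3I-Q)$ and $P=-\frac34C^2+\frac14C^3$.

### 3.1. Basic properties at feasible points

**Proposition 3.1.** *A point $X\in\mathcal M$ is an FOSP of $\tilde h$ if and only if it is an FOSP of GOOCP. At such a point, for $Z\in\mathcal F$ and $E=\mathrm DQ(X)[Z]$,*
$$\mathrm D^2\tilde h(X)[Z,Z]=H_X\big[Z-\tfrac12XE\big]+\beta\|E\|^2-\tfrac34\operatorname{tr}(\Lambda E^2). \tag{8}$$
*If $\beta\|E\|^2>\frac34\operatorname{tr}(\Lambda E^2)$ for all nonzero $E\in\mathcal S$, then $X$ is an SOSP of one problem exactly when it is an SOSP of the other. The same holds for local minimizers.*

*Proof.* The derivative of $X\mapsto XB(C(X))$ at a feasible point is $Z\mapsto Z-\frac12XE$. This is a projection onto $T_X\mathcal M$, which proves the first claim.

Let $\mathcal L=f-\frac12\operatorname{tr}(\Lambda C(\cdot))$, so that $\nabla\mathcal L(X)=0$. For $X'\in\mathcal F$, $C=C(X')$ and $Y'=X'B(C)$, we have
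$$\tilde h(X')=\mathcal L(Y')+\tfrac12\operatorname{tr}(\Lambda P(C))+\rho(C).$$
Differentiating twice at $X$ and using (7) gives (8), and hence the assertion on SOSPs.

For $X'$ near $X$, the point $\bar Y=Y'(I+P(C))^{-1/2}$, defined by the binomial series, is feasible. As $X'\to X$, we have $\bar Y\to X$ and $Y'-\bar Y=\frac12XP(C)+o(\|C\|^2)$. Therefore
$$\tilde h(X')=f(\bar Y)+\tfrac12\Big(\beta\|C\|^2-\tfrac34\operatorname{tr}(\Lambda C^2)\Big)+o(\|C\|^2).$$
So a local minimizer of GOOCP is one of $\tilde h$. The converse holds because $\tilde h=f$ on $\mathcal M$. ∎

### 3.2. An explicit region of exactness

When $Q(X)$ is invertible, put $\mu(X)=\|\nabla f(\mathcal A(X))^\top XQ(X)^{-1}\|_2$.

**Theorem 3.1.** *For every $\beta>0$, GOCDF and GOOCP have the same FOSPs, SOSPs and local minimizers in*
$$\mathcal U_\beta=\{X\in\mathcal F:\det Q(X)\ne0,\ \beta>\tfrac34\mu(X)\}.$$

*Proof.* For $Z=XQ^{-1}C$, we have $\mathrm DQ(X)[Z]=2C$ and
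$$\mathrm D\mathcal A(X)[Z]=Z(I-\tfrac12C)-XC=-\tfrac32XQ^{-1}C^2.$$
Thus $\mathrm Dh(X)[Z]\ge(2\beta-\frac32\mu(X))\|C\|^2$, and every FOSP of $h$ in $\mathcal U_\beta$ is feasible. At a feasible FOSP, $\mu(X)=\|\Lambda\|_2$, so Proposition 3.1 applies. ∎

**Remark 1.** Use the notation of [1], with $\alpha=\alpha_{\mathcal A}$. For $Y\in\Omega_X$ we have $\|Y\|\le\alpha/3$, $\delta_{C,X}\le\frac23\alpha L_\phi$ and $\|Y-X\|\le\delta_{C,X}/(2\alpha^2L_\phi^2)$. It follows that $\|C(Y)\|\le\frac29$ and $\mu(Y)\le\frac37\alpha M_{X,f}$, whereas $\tilde\beta_X\ge\frac32\alpha M_{X,f}$. Hence $\Omega_X\subseteq\mathcal U_\beta$ whenever $\beta>\tilde\beta_X$.

### 3.3. Exactness on bounded sets

**Lemma 3.1.** *Under (3), every SOSP of $\frac12\|C(\cdot)\|^2$ is feasible.*

*Proof.* By (2), a stationary point satisfies $XC^\top=0$. Hence $Q=QQ^\top$, so $Q$ is an orthogonal projector, $XQ=X$ and $\psi(Q)=Q$. Suppose that $\Pi=I-Q\ne0$, and define
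$$\mathcal V=\{T\in\mathcal G:T\Pi=T,\ \psi(T)=T\},\qquad \mathcal V_1=\{T\in\mathcal V:QT=T\}.$$
Since $\Pi\in\mathcal V\setminus\mathcal V_1$, we have $\dim\mathcal V_1<\dim\mathcal V$.

Fix $X_0\in\mathcal M$. For $T\in\mathcal V$, the matrix $U=b(X,X_0T)$ satisfies $U=QU\Pi$. Thus $T\mapsto U+\psi(U)$ maps $\mathcal V$ linearly into $\mathcal V_1$, and some $T\neq0$ has $\psi(U)=-U$.

For $Z=X_0T-XU$, we obtain
$$b(X,Z)=0,\qquad Q(Z)=T^\sharp T-U^\sharp U=T^\top T+U^\top U.$$
The second derivative along $Z$ is therefore $2\langle C,Q(Z)\rangle=-2(\|T\|^2+\|U\|^2)<0$. ∎

**Theorem 3.2.** *Assume (3), and let $\mathcal B\subset\mathcal F$ be bounded. For all sufficiently large $\beta$, GOCDF and GOOCP have the same SOSPs and local minimizers in $\mathcal B$.*

*Proof.* For large $\beta$ we have $\mathcal M\cap\mathcal B\subseteq\mathcal U_\beta$, so it suffices to exclude infeasible SOSPs. Suppose that $X_k\in\mathcal B$ are such points for $\beta_k\to\infty$, and pass to a subsequence with $X_k\to X$.

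Dividing the optimality conditions by $\beta_k$ shows that $X$ is an SOSP of $\frac12\|C\|^2$. By Lemma 3.1, $X\in\mathcal M$. Then $X_k\in\mathcal U_{\beta_k}$ for large $k$, contradicting Theorem 3.1. ∎

## 4. Uniformly exact penalty functions

Assumption 2.1 holds throughout this section. We first settle the feasible points.

**Lemma 4.1.** *If $\beta>\frac34\ell$, then $\tilde h$ and GOOCP have the same SOSPs and local minimizers in $\mathcal M$.*

*Proof.* By Proposition 3.1 with $E=0$, a feasible SOSP of either problem is an SOSP of GOOCP. Insert the directions (4) into (5) and sum over $i$. This gives $\operatorname{tr}(\Lambda S)\le\ell\|S\|_*$ for all $S\in\mathcal S$. In particular $\operatorname{tr}(\Lambda E^2)\le\ell\|E\|^2$, and Proposition 3.1 applies. ∎

### 4.1. Stationarity at infeasible points

For a function of $C$, a dot denotes the radial derivative. For example, $\dot P=\frac{d}{dt}P(tC)\big|_{t=1}$.

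**Proposition 4.1.** *Suppose that $B=B(C(X))$ is invertible and $\nabla^2\tilde h(X)\succeq-\varepsilon I$, where $\varepsilon\ge0$. Put $Y=XB$. There is $\Lambda\in\mathcal S$ such that, for all $Z\in\mathcal F$ and $S\in\mathcal S$,*
$$\mathrm D\tilde h(X)[Z]=\langle\nabla f(Y)-\phi(Y\Lambda),ZB\rangle, \tag{9}$$
$$\operatorname{tr}(\Lambda S)\le\kappa^{-1}\big(L+\varepsilon\|B^{-1}\|_2^2\big)\|S\|_*, \tag{10}$$
$$\dot\rho=-\tfrac12\operatorname{tr}(\Lambda\dot P)-\mathrm D\tilde h(X)[X\dot BB^{-1}]. \tag{11}$$

*Proof.* Regard $F(X,C)=f(XB(C))+\rho(C)$ as a function of two independent variables. The map $S\mapsto BSB$ is a bijection of $\mathcal S$. By Lemma 2.1, there is $\Lambda\in\mathcal S$ with
$$\mathrm D_CF(X,C)[S]=-\tfrac12\operatorname{tr}(\Lambda BSB)\qquad(S\in\mathcal S). \tag{12}$$
Since $B\,\mathrm DQ(X)[Z]\,B=\mathrm DQ(Y)[ZB]$, the chain rule and (2) give (9).

Let $Z$ satisfy (4) at $Y$, and put $V=ZB^{-1}$. Then $C(X+tV)=C+t^2B^{-1}R_iB^{-1}$. Consequently,
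$$-\varepsilon\|V\|^2\le\mathrm D^2\tilde h(X)[V,V]=\mathrm D^2f(Y)[Z,Z]-\operatorname{tr}(\Lambda R_i).$$
Using $\kappa\|Z\|^2\le\|R_i\|_*$ and summing over $i$ proves (10).

Taking $S=C$ in (12) gives $\dot\rho+\langle\nabla f(Y),X\dot B\rangle=-\frac12\operatorname{tr}(\Lambda BCB)$. By (9) and (2),
$$\langle\nabla f(Y),X\dot B\rangle=\operatorname{tr}(\Lambda BQ\dot B)+\mathrm D\tilde h(X)[X\dot BB^{-1}].$$
Now $\dot P=\dot BQB+BCB+BQ\dot B$, and Lemma 2.1 gives $\operatorname{tr}(\Lambda\dot BQB)=\operatorname{tr}(\Lambda BQ\dot B)$. This proves (11). ∎

For GOCDF the factor $B$ can be singular. At local minimizers, Lemma 2.2 covers this case as well.

**Proposition 4.2.** *Let $X$ be a local minimizer of $h$, or an SOSP of $h$ at which $B=I-\frac12C$ is invertible. Then, with $Y=\mathcal A(X)$ and $\theta\in\{0,1\}$,*
$$\beta\|C\|^2+\frac{3\theta}2\langle\nabla f(Y),Y\rangle\le\frac{3\ell}4\big\|(C^2+2\theta QB)B\big\|_*. \tag{13}$$

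*Proof.* Here $\dot P=-\frac32C^2B$ and $Q(Y)=QB^2$. If $B$ is invertible, (9) and (11) show that the left side equals $\frac34\operatorname{tr}(\Lambda(C^2+2\theta QB)B)$. Then (10), with $\varepsilon=0$, gives (13).

Now let $X$ be a local minimizer with $B$ singular. Suppose that the left side of (13) exceeds the right side by $\gamma>0$.

*Step 1: a nearby point with invertible $B$.* Let $\Pi\in\mathcal G$ be the orthogonal projector onto $\ker B$. The idempotent $\Pi^\sharp$ has the same trace, hence the same rank, and $\Pi^\sharp B=0$. So $\ker\Pi^\sharp=\operatorname{range}B$.

For small $s>0$, put $N=\Pi(B+sI)^{-1}\Pi^\sharp\in\mathcal S$. We claim that $N$ is injective on $\operatorname{range}\Pi^\sharp$. If $x=\Pi^\sharp x$ and $Nx=0$, then $y=(B+sI)^{-1}x$ satisfies $\Pi y=0$ and $By=-s(I-\Pi^\sharp)y$. For small $s$ this forces $y=0$, proving the claim. Hence $\operatorname{range}N=\ker B$.

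Set $T=\Pi^\sharp N^\dagger\Pi$. Then $NT=\Pi$, so $T^\sharp N=\Pi^\sharp$ and $T^\sharp=T^\sharp NT=T$.

Let $X_\delta=X(I+\delta T)$, and mark the associated matrices by the subscript $\delta$. Then
$$B_\delta=B-\tfrac\delta2(TQ+QT)+O(\delta^2).$$
Split the domain by $\Pi$ and the codomain by $\Pi^\sharp$. Since $Q\Pi=3\Pi$ and $\Pi^\sharp Q=3\Pi^\sharp$,
$$B_\delta=\begin{pmatrix}B_{11}+O(\delta)&O(\delta)\\O(\delta)&-3\delta T+O(\delta^2)\end{pmatrix},$$
where the blocks $B_{11}$ and $T$ are invertible. Taking the Schur complement shows that $\|B_\delta^{-1}\|=O(1/\delta)$ as $\delta\downarrow0$. Stationarity of $X$ gives $h(X_\delta)=h(X)+O(\delta^2)$.

*Step 2: descent.* Let $\eta>0$ be small and $t=\eta\delta$. The implicit constants below are independent of $\eta$ and $\delta$. Put
$$C'=(1-t)C_\delta,\qquad B'=I-\tfrac12C'=B_\delta+\tfrac t2C_\delta,\qquad \tilde Y=(1-\tfrac32\theta t)Y_\delta.$$
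Then $B'$ is invertible, $B_\delta B'^{-1}=I+O(\eta)$, and $\|B'^{-1}\|=O(1/\delta)$. Define
$$S=I+P(C')-Q(\tilde Y)=\tfrac32t\,(C_\delta^2+2\theta Q_\delta B_\delta)B_\delta+O(t^2).$$
Apply Lemma 2.2 to $\tilde Y$ and $S$ to obtain $Y'$, and let $X'=Y'B'^{-1}$. By (7), $C(X')=C'$ and $\mathcal A(X')=Y'$. Hence
$$h(X')\le f(\tilde Y)+\tfrac\ell2\|S\|_*+\tfrac\beta2(1-t)^2\|C_\delta\|^2=h(X)-\gamma\eta\delta+O(\delta^2).$$

It remains to bound $\|X'-X\|$. Since $\|SB'^{-1}\|=O(t)$, we have $S^\top S\preceq O(t^2)B'^\top B'$. The square root preserves the order of positive semidefinite matrices [10, Chapter V], so $|S|\preceq O(t)|B'|$. Lemma 2.2 then gives
$$\|(Y'-\tilde Y)B'^{-1}\|^2\le O(t)\operatorname{tr}\big(|B'|^{-1}\big)=O(\eta).$$
Also $\tilde YB'^{-1}=X+O(\delta+\eta)$. Thus $\|X'-X\|=O(\delta+\sqrt\eta)$. Choosing first $\eta$ and then $\delta$ small contradicts local minimality. ∎

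### 4.2. Uniform exactness of GOCDF

Define
$$\Omega_\beta=\Big\{X\in\mathcal F:\|3I-Q(X)\|_2<\frac{8\kappa\beta}{3L}\Big\}.$$
This set contains every $X$ with $\|C(X)\|_2<8\kappa\beta/(3L)-2$, however large $\|X\|$ is.

**Theorem 4.1.** *Suppose that Assumption 2.1 holds and $\beta>3L/(4\kappa)$. Then $\mathcal M\subset\Omega_\beta$, and the following statements hold.*

1. *GOCDF and GOOCP have the same local minimizers in $\Omega_\beta$.*
2. *They have the same SOSPs in $\{X\in\Omega_\beta:\det(3I-Q(X))\ne0\}$.*
3. *$\inf_{\Omega_\beta}h=\inf_{\mathcal M}f$, and these infima are attained at the same points.*

*Proof.* Membership in $\Omega_\beta$ means that $\frac34\ell\|B\|_2<\beta$. With $\theta=0$, (13) gives $\beta\|C\|^2\le\frac34\ell\|B\|_2\|C\|^2$, which forces $C=0$. Together with Lemma 4.1, this proves the first two statements.

Let $X\in\Omega_\beta$ be infeasible. Apply Lemma 2.2 to $\mathcal A(X)$ with $S=-P(C)=\frac14C^2(I+2B)$. We obtain $Y'\in\mathcal M$ with
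$$f(Y')\le f(\mathcal A(X))+\frac\ell8(1+2\|B\|_2)\|C\|^2<f(\mathcal A(X))+\Big(\frac\beta6+\frac\beta3\Big)\|C\|^2=h(X).$$
This proves the third statement. ∎

**Corollary 4.1.** *Suppose also that $\langle\nabla f(Y),Y\rangle\ge-K$ on $\mathcal F$, and that*
$$\beta\ge\frac{3\ell}4\bigg[1+\Big(\frac{p+K/\ell}2\Big)^{1/3}\bigg]. \tag{14}$$
*Then statements 1 and 2 of Theorem 4.1 hold with $\Omega_\beta$ replaced by $\mathcal F$.*

*Proof.* Put $\tau=8\beta/(3\ell)$, so that (14) reads $(\tau-2)^3\ge4(p+K/\ell)$. An infeasible point covered by Proposition 4.2 lies outside $\Omega_\beta$, so $\|C\|\ge\tau-2$.

Since $(C^2+2QB)B=2I-\frac12C^2$, inequality (13) with $\theta=1$ gives
$$(\beta-\tfrac38\ell)\|C\|^2\le\tfrac32(K+\ell p).$$
Hence $(\tau-1)(\tau-2)^2\le4(p+K/\ell)$, a contradiction. ∎

If $f$ is convex and bounded below, one may take $K=f(0)-\inf f$. This covers the objectives of both noncompact experiments in [1]. For example, their extrinsic mean problem with $(n,p)=(1000,20)$ has $L=2$, $\kappa=380$ and $K=\frac12\|\bar X\|^2$, where $\bar X$ is the sample mean. Their choice $\beta=0.5$ satisfies (14) whenever $\|\bar X\|\le200$.

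**Remark 2.** Suppose that $\psi=\mathrm{id}$ and that Assumption 2.1(2) holds only for $S\succeq0$. Then Theorem 4.1 remains true on $\Omega_\beta\cap\{Q\prec3I\}$. Indeed, $B\succ0$ there, and the proof applies the assumption only to the positive semidefinite matrices $E^2$, $C^2B$ and $C^2(I+2B)$. By the proof of Proposition 2.1, this covers $\phi(X)=AX$ with $\kappa=\lambda_{p+1}(A)>0$.

**Remark 3.** The determinant condition in statement 2 is needed. Take $p=1$, $Q(x)=x^\top Ax$, $Q(x_*)=3$ and $f(y)=\frac{4\beta}3x_*^\top Ay$. With $d=Q(x_*+z)-3$, we find
$$h(x_*+z)=2\beta+\tfrac\beta6d^2+\tfrac\beta3d\,z^\top Az.$$
Thus $x_*$ is an infeasible SOSP.

### 4.3. A penalty function that is exact on the whole space

The function $\hat h$ in (1) removes both the restriction to $\Omega_\beta$ and the determinant condition. Evaluating it requires one additional $p\times p$ positive definite solve.

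**Theorem 4.2.** *Suppose that Assumption 2.1 and (3) hold, and let $\beta>3L/(4\kappa)$. Then $\hat h$ on $\mathcal F$ and GOOCP have the same SOSPs, local minimizers, global minimizers and infimum. Moreover, every $X\in\mathcal F$ with $\nabla^2\hat h(X)\succeq-\varepsilon I$, $\varepsilon\ge0$, satisfies*
$$\Big(\beta-\frac{3(L+16\varepsilon)}{4\kappa}\Big)\|C(X)\|\le2\|X\|_2\,\|\nabla\hat h(X)\|. \tag{15}$$

*Proof.* Put
$$W=\tfrac12C(I+\tfrac19C^\top C)^{-1}=\tfrac12(I+\tfrac19CC^\top)^{-1}C,\qquad N=\tfrac12C-W,\qquad r=\|C\|.$$
By (3), $W\in\mathcal S$. Thus $\hat h$ has the form (6), with $B=I-W$ and $\rho=\frac\beta2(r^2+r^3)$.

Along the ray $tC$, the matrices $W$ and $N$ have the same singular vectors as $C$. A singular value $s$ of $C$ corresponds to
$$w(s)=\frac{s}{2(1+s^2/9)},\qquad \nu(s)=\frac{s^3}{18(1+s^2/9)}.$$
These functions satisfy
$$|sw'|\le w\le\min\{\tfrac s2,\tfrac34\},\qquad 0\le s\nu'\le3\nu,\qquad \nu\le\min\{\tfrac s2,\tfrac{s^2}{12},\tfrac{s^3}{18}\}.$$
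Hence $B$ is always invertible, with $\|B^{-1}\|_2\le4$, and
$$\|W\|,\|\dot W\|\le\tfrac r2,\qquad \|N\|\le\min\{\tfrac r2,\tfrac{r^2}{12}\},\qquad \|\dot N\|\le\tfrac{r^2}4,\qquad \|\dot N\|_*\le\tfrac{r^3}6.$$

Expanding (7) gives
$$P=-\tfrac34C^2+2N+\tfrac12(CN+NC)+N^2+WCW.$$
Differentiating radially and estimating the five terms in order, we obtain
$$\|\dot P\|_*\le\tfrac32r^2+\big(\tfrac13+\tfrac13+\tfrac14+\tfrac34\big)r^3\le\tfrac32\big(r^2+\tfrac32r^3\big)=\frac3{2\beta}\dot\rho. \tag{16}$$
Since $\|X\dot BB^{-1}\|\le2r\|X\|_2$, relations (10), (11) and (16) yield
$$\Big(\beta-\frac{3(L+16\varepsilon)}{4\kappa}\Big)\big(r^2+\tfrac32r^3\big)\le2r\|X\|_2\|\nabla\hat h(X)\|.$$
This implies (15). In particular, every SOSP of $\hat h$ is feasible. Lemma 4.1 now gives the assertions on SOSPs and local minimizers.

Integrating (16) along the ray gives $\|P\|_*\le\frac3{2\beta}\rho$. By Lemma 2.2 with $S=-P$, for each $X$ there is $Y'\in\mathcal M$ such that
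$$f(Y')\le\hat h(X)-\Big(1-\frac{3\ell}{4\beta}\Big)\rho(C(X)).$$
The subtracted term is positive off $\mathcal M$. This proves the assertions on the infimum and the global minimizers. ∎

## 5. Sharpness of the results

### 5.1. The constants

**Proposition 5.1.** *Consider a manifold in Table 1, with $A^2=I$ in the indefinite case, so that $\kappa=1$. Each of the following occurs for some objective $f(Y)=\frac L2\|Y-\bar X\|^2$.*

1. *If $\beta<3L/4$, the unique global minimizer of GOOCP is a strict saddle point of both $h$ and $\hat h$.*
2. *For any $\beta>0$ and $\sigma>8\beta/(3L)$, $h$ has an infeasible strict local minimizer with $\|3I-Q\|_2=\sigma$.*

*Proof.* Here $\phi^2=\mathrm{id}$, and there is $X_0$ with $\phi(X_0)=X_0$ and $X_0^\top X_0=I$. In the symplectic case take the coordinate embedding. Otherwise take orthonormal columns with $AX_0=X_0J$.

Given $y\in\mathbb R$ and $|\lambda|<L$, set $\bar X=(1-\lambda/L)yX_0$. Then $\mathcal L=f-\frac\lambda2\operatorname{tr}C(\cdot)$ is strongly convex, with minimizer $yX_0$.

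For statement 1, take $y=1$ and $\frac43\beta<\lambda<L$. Then $X_0$ is the unique solution of GOOCP, and $\Lambda=\lambda I$. For $Z=X_0/2$, the right side of (8) is $p(\beta-\frac34\lambda)<0$.

For statement 2, take
$$c=2+\sigma,\qquad \lambda=-\frac{8\beta}{3\sigma},\qquad X=\sqrt{1+c}\,X_0,\qquad y=-\frac\sigma2\sqrt{1+c}.$$
Then $C(X)=cI$ and $\mathcal A(X)=yX_0$. Write $h=\mathcal L\circ\mathcal A+\chi\circ C$, where $\chi(C)=\frac\lambda2\operatorname{tr}P(C)+\frac\beta2\|C\|^2$. Since $\mathrm D\chi(cI)[E]=c(\frac38\lambda\sigma+\beta)\operatorname{tr}E=0$, the point $X$ is stationary.

Let $E=\mathrm DQ(X)[Z]$, $V=\mathrm D\mathcal A(X)[Z]$ and $V_+=\frac12(V+\phi(V))$. Let $E_s$ and $E_a$ be the symmetric and skew-symmetric parts of $E$. Then
$$\mathrm D^2h(X)[Z,Z]=(L-|\lambda|)\|V\|^2+2|\lambda|\|V_+\|^2-\tfrac38|\lambda|c\|E_s\|^2+\tfrac38|\lambda|(2+3\sigma)\|E_a\|^2.$$
Differentiating $C\circ\mathcal A=P\circ C$ gives $y(X_0^\top V+\phi(V)^\top X_0)=\frac34c\sigma E$. Taking symmetric parts yields
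$$\|V_+\|^2\ge\frac{9c^2}{16(1+c)}\|E_s\|^2.$$
As $3c>1+c$, the second derivative is positive unless $V=0$ and $E=0$. Since $V=-\frac\sigma2Z-\frac12XE$, that happens only for $Z=0$. ∎

In statement 2 one may take $K=\frac L4\|\bar X\|^2\le\frac L4p\sigma^2(3+\sigma)$. So, for fixed $p$, the exponent $1/3$ of $K$ in (14) cannot be lowered.

### 5.2. The dimension condition

We say that $\mathcal M$ *admits a uniform threshold* if there is $\beta_0$ with the following property. For all $\beta>\beta_0$ and all $f$ with $\nabla^2f\preceq I$, every SOSP of GOOCP is an SOSP of GOCDF.

**Theorem 5.1.**

1. *The symplectic Stiefel manifold in $\mathbb R^{n\times p}$ admits a uniform threshold if and only if $n\ge2p-2$.*
2. *Let $J$ have $p_+$ positive and $p_-$ negative eigenvalues. The manifold $\{X^\top AX=J\}$ admits a uniform threshold if and only if $n_s>p$ for each sign $s$ with $p_s>0$.*

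*In the excluded dimensions, for every $\beta$ there is a strongly convex quadratic $f$ with $\nabla^2f=I$ such that a strict local minimizer of GOOCP is a strict saddle point of $h$ and $\hat h$.*

*Proof.* Sufficiency follows from Theorem 4.1, and from Remark 2 when $J=\pm I$.

For necessity, we find fixed $\Lambda_0,E\in\mathcal S$ with $\operatorname{tr}(\Lambda_0E^2)>0$ such that, for every $\varepsilon>0$, some $X\in\mathcal M$ satisfies
$$\operatorname{tr}(\Lambda_0Q(Z))\le\varepsilon\|Z\|^2\qquad(Z\in T_X\mathcal M). \tag{17}$$
Given these, put $\Lambda=\Lambda_0/(2\varepsilon)$ and $f(Y)=\langle\phi(X\Lambda),Y\rangle+\frac12\|Y-X\|^2$. Then $H_X[Z]\ge\frac12\|Z\|^2$ on $T_X\mathcal M$, so $X$ is a strict local minimizer of GOOCP. For small $\varepsilon$, however, (8) is negative at $Z=XE/2$.

Below, $Z$ is a unit tangent vector with columns $z_i$.

*Symplectic case.* Suppose that $n\le2p-4$. Put $k=p/2$ and $m=(n-p)/2\le k-2$. Let $u_j,v_j$ be the standard symplectic basis for $\omega(x,y)=x^\top J_ny$. Define $X=[x_1,\dots,x_k,y_1,\dots,y_k]\in\mathcal M$ by
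$$x_i=\delta u_i,\quad y_i=\delta^{-1}v_i\quad(i=1,2),\qquad y_{2+j}=v_{2+j}+\delta^{-1}u_{k+j}\quad(1\le j\le m),$$
with $x_i=u_i$ and $y_i=v_i$ for all remaining columns.

Tangency gives $|\omega(z_i,w)|\le\delta$ for $i=1,2$ and every column $w$ of $X$. Hence the coordinates of $z_1,z_2$ along $u_1,u_2,v_3,\dots,v_{n/2}$ are $O(\delta)$. The remaining basis vectors span a subspace on which $\omega$ vanishes, so $\omega(z_1,z_2)=O(\delta)$.

Let $\Lambda_0$ represent the nonzero functional $S\mapsto(J_pS)_{12}$ on $\mathcal S$. Then $\operatorname{tr}(\Lambda_0Q(Z))=\omega(z_1,z_2)$, and (17) holds for small $\delta$. Also $\operatorname{tr}\Lambda_0=(J_p)_{12}=0$. Choose $S\in\mathcal S$ with $\operatorname{tr}(\Lambda_0S)>0$. Then $E=I+tS$ satisfies $\operatorname{tr}(\Lambda_0E^2)>0$ for small $t>0$.

*Symmetric case.* Replacing $(A,J)$ by $(-A,-J)$ if necessary, suppose that $p_+\ge1$ and $n_+\le p$. The required property is invariant under an invertible change of rows and an orthogonal change of columns. So we may take $A$ diagonal with entries $\pm1$, and $J=\operatorname{diag}(I_{p_+},-I_{p_-})$.

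Put $k=\min\{n_+-1,n_-\}$ and $m=n_+-k$. Since $p_\pm\le n_\pm$ and $n_+\le p$,
$$1\le m\le p_+,\qquad p_+-m\le k\le p-m.$$
Split $\mathbb R^n$ into three parts: a positive coordinate space $\mathbb R^m$, $k$ planes with positive basis vector $u_j$ and negative basis vector $v_j$, and a negative remainder. The remainder is zero if $m>1$.

Let the first $m$ columns of $X$ be the basis of $\mathbb R^m$. Take $u_1,u_2,\dots$ for the other positive columns. Take $v_k,v_{k-1},\dots$ for the negative columns, continuing in the remainder if needed. Because $k\le p-m$, each plane contains a column. Finally, apply in every plane the $A$-isometry
$$\begin{pmatrix}\cosh t&\sinh t\\ \sinh t&\cosh t\end{pmatrix}.$$

Let $\Lambda_0=\operatorname{diag}(1,-I_{m-1},0)$ and $E=\operatorname{diag}(1,0,\dots,0)$. Then $\operatorname{tr}(\Lambda_0E^2)=1$ and
$$\operatorname{tr}(\Lambda_0Q(Z))=z_1^\top Az_1-\sum_{i=2}^mz_i^\top Az_i.$$
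The leading $m\times m$ block of $Z$ is skew-symmetric, so its contribution is nonpositive. The remainder occurs only for $m=1$, and its contribution is also nonpositive.

For $i\le m$, tangency gives $|z_i^\top Aw|\le1$ for every column $w$ of $X$. Hence the two coordinates of $z_i$ in each plane differ by $O(e^{-t})$, and the planes contribute $O(e^{-t})$. This proves (17) for large $t$. ∎

## 6. Conclusion

On the noncompact manifolds of Table 1, an upper bound on the Hessian of $f$ determines one penalty parameter that works along the entire manifold. The threshold $3L/(4\kappa)$ gives exactness of GOCDF on $\Omega_\beta$ and exactness of the modified function (1) on the whole space. Its numerical constant is optimal, and Theorem 5.1 identifies the dimensions in which no such threshold exists. Theorems 3.1 and 3.2 still apply in those dimensions, although the threshold in Theorem 3.2 is not explicit. All these results concern the penalty landscape, so boundedness of the iterates of a particular solver must be checked separately.

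## References

[1] Y. Zhang, X. Liu, N. Xiao, C. Tang, Improved penalty function approaches for optimization problems with general orthogonality, arXiv:2604.26484 (2026).

[2] N. Xiao, X. Liu, K.-C. Toh, Dissolving constraints for Riemannian optimization, arXiv:2203.10319 (2022).

[3] N. Xiao, X. Liu, Solving optimization problems over the Stiefel manifold by smooth exact penalty functions, arXiv:2110.08986 (2021).

[4] L. Jiang, X. Liu, N. Xiao, A smooth locally exact penalty method for optimization problems over generalized Stiefel manifolds, arXiv:2602.05631 (2026).

[5] J. Wang, N. Xiao, X. Liu, Exact quadratic penalty function for symplectic eigenvalue problem, arXiv:2604.19229 (2026).

[6] Y. Xie, A. Zhu, Y. Tang, Strong duality thresholds and minimum curvature for the nearest rectangular symplectic matrix problem, arXiv:2610.31298 (2026).

[7] F. Goyens, A. Eftekhari, N. Boumal, Computing second-order points under equality constraints: revisiting Fletcher's augmented Lagrangian, arXiv:2204.01448 (2022).

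[8] M. Journée, F. Bach, P.-A. Absil, R. Sepulchre, Low-rank optimization on the cone of positive semidefinite matrices, SIAM J. Optim. 20 (2010) 2327–2351.

[9] Z. Peng, B. Gao, Generalized quadratic matrix manifolds: Riemannian geometry and computations, arXiv:2610.28159 (2026).

[10] R. Bhatia, Matrix Analysis, Springer, 1997.
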